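\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{op}{Open Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\pf}{{\noindent\bf Proof:\,}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title[Minimal codewords in binary codes]{The maximum number of minimal codewords in binary codes: order of magnitude and Gaussian transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n,k)$ be the largest number of minimal codewords in a binary linear $[n,k]$ code. We prove that, for all $1\le k\le n$, it lies between two positive absolute constant multiples of $2^{k-n}\sum_{w\le n-k+1}\binom nw$. It is asymptotically equal to this expression when $k\to\infty$ and $k\le(\frac12+o(1))n$. Thus the largest proportion of minimal codewords falls from $1$ to $0$ along a Gaussian tail as $k$ passes $n/2$, and it is at most $\frac12+o(1)$ for long codes of rate at least $\frac12$. The main tool is a limit theorem: if the columns of a generator matrix can be split into three independent sets, then the weight distribution is asymptotically a mixture of normal laws with a common centre.
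\end{abstract}

\maketitle

\section{Introduction}

All codes in this paper are binary and linear. A nonzero codeword is \emph{minimal} if its support contains the support of no other nonzero codeword. Minimal codewords describe the facets of the Voronoi region of a code \cite{A} and the access structure of the associated secret sharing scheme \cite{AB}. They are the circuits of a binary matroid and, in the cycle code of a graph, they are the cycles. How many of them can an $[n,k]$ code have?

Let $M(C)$ be their number in the code $C$, and let $M(n,k)$ be the maximum of $M(C)$ over all $[n,k]$ codes. Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AACST} asked for the exponent
$$\mu(R)=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil Rn\rceil).$$
They found its analogue for cycle codes. For general codes of rate $\frac12<R<1$ their upper and lower bounds differ by an exponential factor. They also studied the question of Entringer and Slater \cite{ES}, whether significantly more than half of the words of a cycle code can be minimal, and they drew attention to the case of rate $\frac12$.

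We determine $M(n,k)$ itself up to a constant factor, and we determine it asymptotically throughout the transition at rate $\frac12$. A minimal codeword has weight at most $n-k+1$. If the weights of a code were binomially distributed, the number of words of such a weight would be
$$B(n,k)=2^{k-n}\sum_{w=0}^{n-k+1}\binom nw=2^{k-n}\sum_{j\ge0}\binom n{k-1+j}.$$

\begin{thm}\label{main}
{\rm(a)} There are absolute constants $c_1,c_2>0$ such that
$$c_1B(n,k)\le M(n,k)\le c_2B(n,k)\qquad\text{for all }1\le k\le n.$$

{\rm(b)} If $k\to\infty$ and $\limsup k/n\le\frac12$, then $M(n,k)=(1+o(1))B(n,k)$.

{\rm(c)} If $n-k\to\infty$ and $k/n\to R\in(\frac12,1]$, then, with $\rho=(1-R)/R$,
$$0.288<\prod_{i\ge1}\frac{1-2^{-i}}{1-\rho2^{-i}}\le\liminf\frac{M(n,k)}{B(n,k)}\le\limsup\frac{M(n,k)}{B(n,k)}\le2R.$$
\end{thm}

Let $N$ be a standard normal variable, let $\varphi$ be its density, and put $Q(\tau)=\Pr(N\ge\tau)$.

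\begin{cor}\label{gauss}
As $k\to\infty$, uniformly in $n\ge k$,
$$\frac{M(n,k)}{2^k}=Q\Big(\frac{2k-n}{\sqrt n}\Big)+o(1).$$
In particular, $M(n,k)\le(1+o(1))2^{k-1}$ if $k\ge n/2$.
\end{cor}

So at rates $\ge\frac12$ the bound of one half proposed by Entringer and Slater holds asymptotically for all binary codes. The cycle of length $p$ with every edge doubled has $2^p+p$ cycles. Its cycle code is therefore asymptotically extremal among all $[2p,p+1]$ codes.

\begin{cor}\label{mu}
We have $\mu(R)=R$ for $0<R\le\frac12$ and $\mu(R)=H(R)-1+R$ for $\frac12\le R\le1$, where $H$ is the binary entropy function. Thus $\mu$ is continuous and concave, and its maximum is at $R=\frac23$. The maximum number of circuits of a binary matroid on $n$ elements is $\Theta\big((3/2)^n/\sqrt n\big)$.
\end{cor}

This answers Open Problem 1 of \cite{AACST}.

The lower bounds in Theorem \ref{main} come from random coding. The new part is the following upper bound. Put
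\begin{equation}\label{Bplus}
B^+(n,k)=2^{k-n+1}\sum_{j\ge0,\ j\text{ even}}\binom n{k-1+j}=B(n,k)+2^{k-n}\binom{n-1}{k-2},
\end{equation}
so that $B\le B^+\le2B$.

\begin{thm}\label{upper}
As $n-k\to\infty$, uniformly in $k\ge1$, we have
$$M(n,k)\le(1+o(1))B^+(n,k).$$
\end{thm}

For a code of high rate the plan is as follows. We shorten it to a length $m$ slightly above $2(n-k)$. Minimal words then have weight at least about $\sqrt m/2$ below the middle. The weight distribution of the shortened code need not be binomial. However, once certain columns are set aside, it is a mixture of normal laws centred at the middle. Among such laws, the one with the largest density at distance $\sqrt m/2$ from the centre has variance $m/4$. This is exactly the binomial variance, so the argument loses no constant factor at this step.

\section{Known bounds and related work}

Besides the trivial bound $M(n,k)\le2^k-1$, there are the matroid bound \cite{DSL}
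\begin{equation}\label{matroid}
M(n,k)\le\binom n{k-1}
\end{equation}
and Agrell's bound \cite{A}, $M(n,k)\le2^kn/(2k-n-2)^2$ for $k-1>n/2$. Agrell thus identified $\frac12$ as the critical rate. Corollary \ref{gauss} replaces his inverse square by the true profile. Dela Cruz and Kurz \cite{CK} improved \eqref{matroid} for fixed $n-k$ and found $M(k+2,k)$.

The idea of averaging over sets of about twice the size of the objects counted is due to Frankl and F\"uredi \cite{FF}, who used it for cancellative families. Tolhuizen \cite{T} showed with linear codes that their exponent is right. In our setting this averaging and the trivial bound already give $\mu(R)$, but they lose a factor of order $\sqrt n$ at a fixed rate, and they do not give Corollary \ref{gauss}. Sections \ref{stable} and \ref{weights} supply what is missing.

Sidel'nikov \cite{Si} proved that codes of large dual distance have nearly normal weight distributions. We cannot make that assumption. Linial and Samorodnitsky \cite{LS} proved that, at a fixed rate above $\frac12$, a fraction $O(n^{-1/2})$ of the codewords has any given weight. Our Lemma \ref{weyl} is in the spirit of their result, but we have to work at rate $\frac12+O(n^{-1/2})$. Mixtures of normal laws are familiar for lacunary series, from an example of Erd\H os and Fortet (see \cite{Kac}).

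We use two classical theorems. The \emph{shadow} $\partial\mathcal A$ of a family $\mathcal A$ consists of the sets obtained by deleting one element from a member of $\mathcal A$.
\begin{itemize}
\item (Katona \cite{K}) If $\mathcal A$ is a finite family of pairwise intersecting $j$-sets, $j\ge1$, then $|\partial\mathcal A|\ge|\mathcal A|$.
\item (Horn \cite{H}) If every subspace $W$ contains at most $3\dim W$ terms of a finite list of vectors, then the list can be split into three linearly independent lists.
\end{itemize}

We close this section with the random coding bound of Ashikhmin and Barg \cite{AB}, adjusted so that the dimension is exactly $k$. Put $\gamma_j=\prod_{i>j}(1-2^{-i})$. This sequence increases from $\gamma_0>0.288$ to $1$.

\begin{lem}\label{random}
For $1\le k\le n$,
$$M(n,k)\ge\gamma_{k-1}2^{k-n}\sum_{j=0}^{n-k}\gamma_j\binom n{k-1+j}.$$
\end{lem}

\pf Let $r=n-k$ and take a uniformly random $r\times n$ parity-check matrix. Fix $r+1-j$ of its columns. With probability at least $\gamma_j2^{-r}$, the first $r-j$ of them are independent and the last is their sum. They then form the support of a minimal codeword. Given this, the other $k-1+j$ columns raise the rank to $r$ with probability $\prod_{i=k}^{k-1+j}(1-2^{-i})\ge\gamma_{k-1}$. Now sum over all sets of columns. \qed

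\section{Stable sets of vectors}\label{stable}

All vector spaces are finite and over $\F_2$, and $\spn Y$ is the span of $Y$. Let $P$ be a set of distinct nonzero vectors. The \emph{loss} of $P$ modulo a subspace $W$ is $|P|$ minus the number of nonzero cosets of $W$ that meet $P$. For $K\ge1$, call $P$ \emph{$K$-stable} if its loss modulo every subspace $W$ is at most $K\dim W$. Deleting an element cannot increase the loss, so subsets of a $K$-stable set are $K$-stable.

We show that a stable set satisfies few linear relations. Put
$$A_P(y)=\sum_{D\subseteq P,\ \sum_{x\in D}x=0}y^{|D|}.$$

\begin{thm}\label{enum}
If $P$ is $K$-stable and $0\le y\le\frac12$, then
$$\ln A_P(y)\le11K^2y^{5/2}|P|.$$
\end{thm}

What matters is that the exponent $5/2$ exceeds $2$. The proof needs two lemmas. A \emph{$y$-random} subset contains each element independently with probability $y$, and $\Pr_y$ denotes its distribution.

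\begin{lem}\label{shadow}
Let $\mathcal E$ be a family of subsets of a finite set, closed under taking supersets. For $0<y\le z<1$,
$${\Pr}_y(\mathcal E)\big(1-{\Pr}_z(\mathcal E)\big)\le\frac yz\,{\Pr}_y(\partial\mathcal E).$$
\end{lem}

\pf Let $Y$ be $y$-random and let $Y'$ be $z$-random and independent of $Y$. Condition on $I=Y\cap Y'$ and on the symmetric difference $D$ of $Y$ and $Y'$. For $A\subseteq D$, the conditional probability that $Y=I\cup A$ is proportional to $t^{|A|}$, where
$$t=\frac{y(1-z)}{z(1-y)}\le\frac yz.$$
Let $\mathcal A$ consist of the sets $A\subseteq D$ with $I\cup A\in\mathcal E$ and $I\cup(D\setminus A)\notin\mathcal E$. If $A,A'\in\mathcal A$ were disjoint, then $I\cup(D\setminus A)$ would contain $I\cup A'$ and so belong to $\mathcal E$. Hence the members of $\mathcal A$ are nonempty and pairwise intersecting. Katona's theorem, applied to each cardinality, gives
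$$\sum_{A\in\mathcal A}t^{|A|}\le t\sum_{A\in\partial\mathcal A}t^{|A|}.$$
If $A\in\partial\mathcal A$, then $I\cup A\in\partial\mathcal E$. Averaging over $I$ and $D$ we get $\Pr(Y\in\mathcal E,\ Y'\notin\mathcal E)\le t\Pr(Y\in\partial\mathcal E)$. \qed

\begin{lem}\label{closure}
Let $P$ be $K$-stable, let $Y$ be a $y$-random subset of $P$, and put $h_x(y)=\Pr(x\in\spn{Y\setminus\{x\}})$. For $0\le y\le1$,
$$\sum_{x\in P}h_x(y)\le9K^2y^{3/2}|P|.$$
\end{lem}

\pf By stability, $|P\cap W|\le K\dim W$ for every subspace $W$. Hence $\sum_xh_x(y)\le K\,\E|Y|=Ky|P|$. The nullity $\nu(Y)=|Y|-\dim\spn Y$ is at most the number of $x\in Y$ with $x\in\spn{Y\setminus\{x\}}$. Therefore $\E\,\nu(Y)\le Ky^2|P|$.

Let $Y_1,Y_2$ be independent copies of $Y$. Their union is $y'$-random with $y'\le2y$, and
$$\dim(\spn{Y_1}\cap\spn{Y_2})\le|Y_1\cap Y_2|+\nu(Y_1\cup Y_2).$$
So, for all $y\in[0,1]$,
\begin{equation}\label{second}
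\sum_xh_x(y)^2\le\E\,|P\cap\spn{Y_1}\cap\spn{Y_2}|\le K(y^2+4Ky^2)|P|\le5K^2y^2|P|.
\end{equation}

The lemma is trivial for $y=0$ and for $y>\frac12$, so assume $0<y\le\frac12$. Let $\mathcal E_x$ be the family of subsets of $P\setminus\{x\}$ whose span contains $x$. Then $h_x(y)=\Pr_y(\mathcal E_x)$. If $x\notin Y$ and $Y\in\partial\mathcal E_x$, then, modulo $\spn Y$, the vector $x$ is zero or equal to another element of $P$. The number of such $x$ is at most twice the loss modulo $\spn Y$, and so at most $2K|Y|$. Taking expectations,
$$\sum_x{\Pr}_y(\partial\mathcal E_x)\le\frac{2Ky|P|}{1-y}\le4Ky|P|.$$
Lemma \ref{shadow} with $z=\sqrt y$ gives $h_x(y)\le h_x(y)h_x(z)+\sqrt y\,\Pr_y(\partial\mathcal E_x)$. Sum over $x$, and bound the first sum by Cauchy--Schwarz and \eqref{second}. The result is at most $(5K^2+4K)y^{3/2}|P|$. \qed

\medskip
{\noindent\bf Proof of Theorem \ref{enum}:\,} Samorodnitsky \cite{Sa} has a sharp inequality between weight enumerators and nullities of random subsets. The standard comparison for the random-cluster model \cite[Ch.~3]{G} is enough here, and we give the argument.

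A set $Y$ has $2^{\nu(Y)}$ subsets with sum zero, so $A_P(y)=\E\,2^{\nu(Y)}$ for a $y$-random $Y$. Let $Y^*$ have the distribution of $Y$ reweighted by $2^{\nu(Y)}/A_P(y)$. For $0<y\le\frac12$,
$$A_P'(y)=\sum_x\E\big(2^{\nu(Y\cup\{x\})}-2^{\nu(Y\setminus\{x\})}\big)\le A_P(y)\sum_x\Pr(x\in\spn{Y^*\setminus\{x\}}).$$
Given $Y^*\setminus\{x\}$, the probability that $x\in Y^*$ is $y$ or $2y/(1+y)$, hence at most $2y$. By exposing the elements one at a time we can therefore couple $Y^*$ with a $2y$-random set containing it. Thus
$$(\ln A_P)'(y)\le\sum_xh_x(2y)\le9K^2(2y)^{3/2}|P|.$$
Integrate, using $A_P(0)=1$ and $9\cdot2^{3/2}\cdot\frac25<11$. \qed

\section{Weight distributions}\label{weights}

Let $g_1,\dots,g_m$ be vectors in a space $V$, and let $u$ be a uniformly random linear functional on $V$. For arbitrary fixed signs $\varepsilon_i=\pm1$, put
$$\chi_i=\varepsilon_i(-1)^{u(g_i)},\qquad S=\chi_1+\dots+\chi_m.$$
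We call $S$ a \emph{signed sum} of the list. The variable $(m-S)/2$ is the weight of a random word in a coset of the code with generator columns $g_i$.

We shall often condition on the restriction $u|_W$ to a subspace $W$. Then $u=u_0+u'$, where $u_0$ is fixed and $u'$ is a uniformly random functional on $V/W$. So $S$ becomes a signed sum of the images of the $g_i$ in $V/W$.

Call the list \emph{sparse} if every subspace $W$ contains at most $3\dim W$ of its terms. No vector occurs more than three times in a sparse list, so
\begin{equation}\label{var}
\E\Big(\sum_{i\in I}\chi_i\Big)^2\le3|I|\qquad\text{for every set $I$ of indices.}
\end{equation}

Given a subspace $U$, divide the indices $i$ with $g_i\notin U$ into \emph{classes} according to the coset $g_i+U$, and put
$$S_U=\sum_{i:\,g_i\in U}\chi_i,\qquad T=S-S_U,\qquad v=\sum_{\text{classes }I}\Big(\sum_{i\in I}\chi_i\Big)^2.$$
Both $S_U$ and $v$ are determined by $u|_U$.

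\begin{thm}\label{mixture}
Let $g_1,\dots,g_m$ be sparse, with $m$ larger than an absolute constant, and let $K=m^{1/200}$. There is a subspace $U$ of dimension at most $2m/K$ with the following property. For all signs, all values of $u|_U$, and all complex $\zeta$ with $|\zeta|\le m^{-1/12}$,
$$\Big|e^{-v\zeta^2/2}\,\E\big(e^{\zeta T}\,\big|\,u|_U\big)-1\Big|\le e^{\eta v|\zeta|^2}-1.$$
Here $\eta=O(m^{-1/60})$ depends only on $m$.
\end{thm}

Since $\E S_U^2\le18m/K$ by \eqref{var}, the theorem gives
$$\E\,e^{i\theta S/\sqrt m}=\E\,e^{-\theta^2v/(2m)}+o(1)$$
for each real $\theta$. In this sense $S/\sqrt m$ is asymptotically a mixture of centred normal laws, variance zero being allowed.

\medskip
\pf Let $c(U)$ be the number of indices $i$ with $g_i\notin U$, and let $b(U)$ be the number of classes. Choose $U$ to minimize $K\dim U+b(U)+c(U)$. Comparison with the zero subspace gives $\dim U\le2m/K$. For $W\supseteq U$, the differences $b(U)-b(W)$ and $c(U)-c(W)$ are nonnegative, and their sum is at most $K\dim(W/U)$. The bound on the first shows that the set $P$ of nonzero images of the $g_i$ in $V/U$ is $K$-stable. The bound on the second, with $\dim(W/U)=1$, shows that every class has at most $K$ members.

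Condition on $u|_U$. Then $T=\sum_{x\in P}s_x(-1)^{u'(x)}$, where the $s_x$ are integers with $|s_x|\le K$ and $\sum s_x^2=v$. The set $P'=\{x\in P:s_x\ne0\}$ is $K$-stable, and $|P'|\le v$. Expanding the exponential,
$$\E\big(e^{\zeta T}\,\big|\,u|_U\big)=\prod_{x\in P'}\cosh(\zeta s_x)\cdot\sum_{D\subseteq P',\ \sum_{x\in D}x=0}\ \prod_{x\in D}\tanh(\zeta s_x).$$
For large $m$ we have $|\zeta s_x|\le K|\zeta|\le\frac14$. So the first factor is $e^{v\zeta^2/2+\alpha}$ with $\alpha=O(K^2|\zeta|^4v)$. Also $|\tanh(\zeta s_x)|\le2K|\zeta|$. By Theorem \ref{enum}, the second factor is $1+\beta$ with
$$1+|\beta|\le A_{P'}(2K|\zeta|)\le\exp\big(O(K^5|\zeta|^{5/2}v)\big).$$
Finally, $|e^\alpha(1+\beta)-1|\le e^{|\alpha|}(1+|\beta|)-1$ and $K^2|\zeta|^2\le K^5|\zeta|^{1/2}\le m^{-1/60}$. \qed

\medskip
To bound the probability of individual weights we also need the high frequencies.

\begin{lem}\label{weyl}
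Suppose that $g_1,\dots,g_m$ has rank $\kappa$ and that $\Delta=2\kappa-m\ge0$. Then every signed sum satisfies, for real $\theta$,
$$|\E\,e^{i\theta S}|\le\max(|\cos\theta|,|\sin\theta|)^\Delta.$$
\end{lem}

\pf We may assume that $g_1,\dots,g_\kappa$ are independent. Let $W$ be the span of the other terms, and put $G=\prod_{j\le\kappa}(\cos\theta+i\chi_j\sin\theta)$. Then $e^{i\theta S}$ is $G$ times a function of $u|_W$ of modulus $1$. The conditional expectation of $(-1)^{u(g)}$ given $u|_W$ is $(-1)^{u(g)}$ if $g\in W$, and $0$ otherwise. By Cauchy--Schwarz and the orthogonality of characters,
$$|\E\,e^{i\theta S}|^2\le\E\,\big|\E(G\mid u|_W)\big|^2=\Pr\Big(\sum_{j\in D}g_j\in W\Big),$$
where $D$ is a $\sin^2\theta$-random subset of $\{1,\dots,\kappa\}$. Since $\dim W\le m-\kappa$, some $\Delta$ of the vectors $g_1,\dots,g_\kappa$ are independent modulo $W$. Once $D$ is fixed outside these $\Delta$ indices, at most one choice on them puts the sum in $W$. That choice has probability at most $\max(\cos^2\theta,\sin^2\theta)^\Delta$. \qed

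\begin{thm}\label{local}
Let $S$ be a signed sum of a sparse list of length $m$ and rank $\kappa$, where $2\kappa-m\ge\sqrt m/2$. For every integer $t\ge\sqrt m/2$ with $t\equiv m\pmod2$,
$$\tfrac12\Pr(S=t-2)+\Pr(S=t)+\tfrac12\Pr(S=t+2)\le\frac{4\varphi(1)}t+o(m^{-1/2}).$$
The error term depends only on $m$.
\end{thm}

\pf Put $F(\theta)=\E\,e^{i\theta S}$, $\Delta=2\kappa-m$ and $\sigma=m^{1/10}$. Let $\psi$ be the density of $S+\sigma N$, with $N$ independent of $u$. Since $S\equiv m\pmod 2$, the left side of the inequality and $4\psi(t)$ are, respectively,
$$\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2\theta\,F(\theta)e^{-it\theta}\,d\theta\qquad\text{and}\qquad\frac2\pi\int_{-\infty}^\infty e^{-\sigma^2\theta^2/2}F(\theta)e^{-it\theta}\,d\theta.$$
We compare them using Lemma \ref{weyl}. On $|\theta|\le\pi/4$ the two kernels differ by at most $\sigma^2\theta^2$, and $|F(\theta)|\le e^{-\Delta\theta^2/2}$. This range contributes $O(\sigma^2\Delta^{-3/2})=O(m^{-0.55})$ to the difference. In the rest of the first integral, put $\xi=\pi/2-|\theta|$. The integrand has modulus at most $\xi^2e^{-\Delta\xi^2/2}$, so it contributes $O(\Delta^{-3/2})$. The rest of the second integral is smaller than any power of $m$. It therefore suffices to prove
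$$\psi(t)\le\varphi(1)/t+o(m^{-1/2}).$$

Take $U$ from Theorem \ref{mixture}. It contains at most $6m/K$ terms of the list. By Horn's theorem, $S_U$ is a sum of three variables, each of which is a sum of at most $6m/K$ independent uniform signs. Hoeffding's inequality gives
$$\Pr(|S_U|>m^{0.499})\le6\exp(-m^{0.003}/108)=o(m^{-1/2}).$$
The conditional density of $S+\sigma N$ given $u|_U$ never exceeds $1$. So we need only bound this conditional density at $t$ when $|S_U|\le m^{0.499}$. Fix such a value of $u|_U$.

Suppose first that $v\le m^{0.99}$. Theorem \ref{mixture} with $\zeta=m^{-0.495}$ and Markov's inequality show that $T\ge\sqrt m/4$ has conditional probability at most $\exp(1-m^{0.005}/4)$. If $T<\sqrt m/4$, then $t-S\ge\sqrt m/5$ for large $m$, and the density of $\sigma N$ at $t-S$ is at most $\exp(-m^{0.8}/50)$. So the conditional density is $o(m^{-1/2})$.

Suppose next that $v>m^{0.99}$. Use Fourier inversion and Theorem \ref{mixture} with $\zeta=i\theta$. The conditional density differs from the normal density of mean $S_U$ and variance $v+\sigma^2$ by at most
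$$\int_{-\infty}^\infty\big(e^{-(1/2-\eta)v\theta^2}-e^{-v\theta^2/2}\big)d\theta+\int_{|\theta|>m^{-1/12}}e^{-\sigma^2\theta^2/2}d\theta.$$
The first term is $O(\eta/\sqrt v)=O(m^{-0.51})$, and the second is smaller than any power of $m$. The function $z\varphi(z)$ is largest at $z=1$. Hence a normal density of any variance is at most $\varphi(1)/s$ at distance $s$ from its mean. Here $s=t-S_U=(1+o(1))t$, which completes the proof. \qed

\section{Codes of rate close to one half}\label{half}

Let $g_1,\dots,g_n\in V=\F_2^k$ be the columns of a generator matrix of an $[n,k]$ code. We identify the codeword $(u(g_1),\dots,u(g_n))$ with the functional $u$. The columns with $u(g_i)=0$ are the \emph{zeros} of $u$. Columns are always counted with multiplicity. The codewords supported inside the support of $u$ are the functionals that vanish on the zeros of $u$. Hence \emph{$u$ is minimal if and only if its zeros have rank $k-1$.}

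The columns need not form a sparse list, but we can reduce to that case. Choose a subspace $W_0$ for which $f-3d$ is largest, where $d=\dim W_0$ and $f$ is the number of columns in $W_0$. Comparison with the zero subspace gives $f\ge3d$. Comparison with the subspaces containing $W_0$ shows that the other $m=n-f$ columns form a sparse list in $V/W_0$. This list has rank $k-d$, and
\begin{equation}\label{reduce}
m\ge k-d\ge k-n/3,\qquad 2(k-d)-m\ge2k-n.
\end{equation}
In this section $u$ is a uniformly random codeword and
$$S=\sum_{i:\,g_i\notin W_0}(-1)^{u(g_i)}.$$
Given $u|_{W_0}$, this is a signed sum of a sparse list. The number of zeros of $u$ outside $W_0$ is $(m+S)/2$.

\begin{lem}\label{window}
If $n\to\infty$ and $(2k-n)/\sqrt n$ tends to a real number $\tau$, then
$$\limsup M(n,k)/2^k\le Q(\tau).$$
\end{lem}

\pf Take a sequence of $[n,k]$ codes, and let $\mathcal M$ be the event that $u$ is minimal. We may pass to subsequences freely. On $\mathcal M$ there are at least $k-1-d$ zeros outside $W_0$, so
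\begin{equation}\label{Slarge}
S\ge2k-n-2+f-2d\ge2k-n-2+f/3.
\end{equation}
By \eqref{var}, $\E S^2\le3n$. If $f/\sqrt n\to\infty$, it follows that $\Pr(\mathcal M)\to0$. So assume $f=O(\sqrt n)$.

Apply Theorem \ref{mixture} in $V/W_0$, and let $U\supseteq W_0$ be the preimage of the subspace it provides. Then $\dim U=o(n)$, and $U$ contains $o(n)$ columns. Write $S=S_U+T$ and define $v$ as before. Let $n_1$ and $n_2$ be the numbers of classes of sizes $1$ and $2$, and let $n_3$ be the number of columns in larger classes. Thus $n_1+2n_2+n_3=n-o(n)$. Call a class \emph{split} if $u$ takes both values on it. This depends only on $u|_U$. Let $\ell$ be the number of classes of size $2$ that are not split.

Let $X$ be the number of classes containing a zero of $u$. The zeros have rank at most $\dim U+X$, so $X\ge n/2-o(n)$ on $\mathcal M$. Given $u|_U$, a split class always contains a zero. The other classes do so with probability $\frac12$, and these events are pairwise independent. So $X$ has conditional variance at most $n$, and its conditional mean is at most
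$$\frac{n_1}2+n_2-\frac\ell2+\frac{n_3}3\le\frac n2-\frac\ell2-\frac{n_3}6.$$
By Chebyshev's inequality, $\Pr(\mathcal M\text{ and }\ell+n_3\ge\delta n)\to0$ for every fixed $\delta>0$. We may therefore assume that $n_3=o(n)$. We may also assume that $n_1/n\to\sigma^2$ for some $\sigma\in[0,1]$.

We have $v=n_1+4\ell+v_3$, where $v_3$ is the contribution of the larger classes. By \eqref{var}, both $\E v_3$ and $\E S_U^2$ are $o(n)$. Let $\mathcal G$ be the event that $\ell$, $v_3$ and $S_U^2$ are all at most $\delta_nn$. If $\delta_n\to0$ slowly enough, then $\Pr(\mathcal M\setminus\mathcal G)\to0$.

The event $\mathcal G$ depends only on $u|_U$, and $v/n\to\sigma^2$ uniformly on it. Apply Theorem \ref{mixture} with $\zeta=i\theta/\sqrt n$. For any sequence of values of $u|_U$ in $\mathcal G$, the conditional law of $S/\sqrt n$ tends to that of $\sigma N$. By \eqref{Slarge},
$$\limsup\Pr(\mathcal M)\le\Pr(\sigma N\ge\tau).$$
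This is at most $Q(\tau)$ if $\tau>0$ or $\sigma=1$.

There remains the case $\tau\le0$, $\sigma<1$. Here $n_2/n$ has a positive limit. A class $\{i,j\}$ is split exactly when $u(g_i+g_j)=1$, which has probability at most $\frac12$. On $\mathcal G$ at least $n_2-\delta_nn$ such classes are split. By Markov's inequality,
$$\Pr(\mathcal G)\le\frac{n_2/2}{n_2-\delta_nn}\to\frac12\le Q(\tau).$$
This completes the proof. \qed

\medskip
For codes of higher rate we need a weighted count. A minimal codeword $u$ vanishes on at least $k-1$ \emph{nonzero} columns. Write their number as $k-1+j(u)$, so that $0\le j(u)\le n-k+1$.

\begin{lem}\label{weighted}
Let $n\to\infty$ and $2k-n=(1+o(1))\sqrt n$. Uniformly over all $[n,k]$ codes and all positive, nonincreasing, convex sequences $\omega_0,\omega_1,\dots$,
$$\sum_{u\text{ minimal}}\omega_{j(u)}\le(1+o(1))\,2^k\,\frac{4\varphi(1)}{\sqrt n}\sum_{\substack{0\le j\le n-k+2\\ j\text{ even}}}\omega_j.$$
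\end{lem}

\pf Condition on $u|_{W_0}$. Let $d_0\le d$ be the rank of the zeros of $u$ that lie in $W_0$, and put
$$t=2(k-1-d_0)-m\ge2k-n-2.$$
Define the integer $j'$ by $S=t+2j'$. Then $u$ has $k-1-d_0+j'$ zeros outside $W_0$. Suppose that $u$ is minimal. Its zeros have rank $k-1$, so $j'\ge0$. It vanishes on at least $d_0$ nonzero columns in $W_0$, so $j'\le j(u)$ and $\omega_{j(u)}\le\omega_{j'}$.

Let $p_j$ be the conditional probability that $S=t+2j$. Give non-minimal words the weight $0$. The conditional mean of $\omega_{j(u)}$ is then at most
$$\sum_{j=0}^{n-k+1}\omega_jp_j\le\sum_{\substack{0\le j\le n-k+2\\ j\text{ even}}}\omega_j\big(\tfrac12p_{j-1}+p_j+\tfrac12p_{j+1}\big),$$
because $\omega_j\le\frac12(\omega_{j-1}+\omega_{j+1})$ for odd $j$. By \eqref{reduce}, for large $n$ we have $n/6\le m\le n$, and Theorem \ref{local} applies at each point $t+2j$ with $j\ge0$. It bounds every bracket by $(4\varphi(1)+o(1))/\sqrt n$. Now average over $u|_{W_0}$. \qed

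\section{Applications to $M(n,k)$ and $\mu(R)$}

The next lemma accounts for the different ways in which a codeword can survive shortening.

\begin{lem}\label{cover}
Let $Z$ be a list of vectors of rank at least $a$. For a set $Y$ of $a$ independent terms, let $z(Y)$ be the number of terms of $Z$ outside $\spn Y$. Then
$$\sum_Y\binom{a+z(Y)}a^{-1}\ge1.$$
\end{lem}

\pf Choose $a$ terms in succession, each uniformly among those outside the span of the terms already chosen. Suppose that the outcome is $Y$, in a given order. At step $s$ there were at least $z(Y)+a-s+1$ candidates. Summing over the $a!$ orders, the set $Y$ is obtained with probability at most $\binom{a+z(Y)}a^{-1}$. \qed

\medskip
{\noindent\bf Proof of Theorem \ref{upper}:\,} It suffices to consider sequences along which $r=n-k\to\infty$ and $(2k-n)/\sqrt n$ has a limit $\tau\in[-\infty,\infty]$. By the central limit theorem, $B(n,k)/2^k\to Q(\tau)$. The trivial bound settles the case $\tau=-\infty$, and Lemma \ref{window} settles the case of finite $\tau$. So assume $\tau=\infty$. Put
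$$n'=2r+\lfloor\sqrt{2r}\rfloor,\qquad k'=n'-r,\qquad a=n-n'=k-k'.$$
Then $2k'-n'=(1+o(1))\sqrt{n'}$, $a\le k-1$, and $a/\sqrt n\to\infty$. Let $\omega_j=\binom{k-1+j}a^{-1}$. The ratio
\begin{equation}\label{ratio}
\frac{\omega_{j+1}}{\omega_j}=1-\frac a{k+j}
\end{equation}
lies in $(0,1)$ and increases with $j$. So $(\omega_j)$ is decreasing and convex.

Let $C$ be an $[n,k]$ code. For each set $Y$ of $a$ independent columns, the images of the other columns in $V/\spn Y$ generate an $[n',k']$ code $C_Y$. A minimal word $u$ of $C$ that vanishes on $Y$ is a minimal word of $C_Y$. Let $j_Y(u)$ be the value of $j(u)$ in $C_Y$. Then $u$ has exactly $k'-1+j_Y(u)$ zeros outside $\spn Y$. Apply Lemma \ref{cover} to the zeros of each minimal $u$, and then Lemma \ref{weighted} to each $C_Y$. This gives
\begin{equation}\label{count}
M(C)\le\sum_Y\ \sum_{u\text{ minimal in }C_Y}\omega_{j_Y(u)}\le(1+o(1))\binom na2^{k'}\frac{4\varphi(1)}{\sqrt{n'}}\sum_{\substack{0\le j\le r+2\\ j\text{ even}}}\omega_j.
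\end{equation}

We have $n/a=1+n'/a=o(\sqrt{n'})$. So we can choose an even integer $L=o(\sqrt{n'})$ with $La/n\to\infty$. By \eqref{ratio},
$$\omega_j\le\Big(1-\frac a{n+1}\Big)^L\omega_{j-L}=o(\omega_{j-L})\qquad\text{for }L\le j\le r+2.$$
Hence the terms with $j\ge L$ form a fraction $o(1)$ of the last sum in \eqref{count}. For $0\le j<L$ we have $2(k'-1+j)-n'=(1+o(1))\sqrt{n'}$. The de Moivre--Laplace theorem then gives, uniformly in $j$,
$$\frac{2\varphi(1)}{\sqrt{n'}}=(1+o(1))\,2^{-n'}\binom{n'}{k'-1+j}.$$
Finally,
$$\binom na\binom{n'}{k'-1+j}\omega_j=\binom n{k-1+j}\qquad\text{and}\qquad k'-n'=k-n.$$
Substituting in \eqref{count} we obtain $M(C)\le(1+o(1))B^+(n,k)$. \qed

\medskip
{\noindent\bf Proof of Theorem \ref{main}:\,} Put $r=n-k$. Let $J$ be a random variable on $\{0,\dots,r+1\}$ with $\Pr(J=j)$ proportional to $\binom n{k-1+j}$. Then $\Pr(J=r+1)\le1/(n+1)$. By Lemma \ref{random} and \eqref{Bplus},
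\begin{equation}\label{J}
\frac{M(n,k)}{B(n,k)}\ge\gamma_{k-1}\sum_{j=0}^r\gamma_j\Pr(J=j),\qquad\frac{B^+(n,k)}{B(n,k)}=1+\frac{k-1}n\Pr(J=0).
\end{equation}
The lower bound in (a) follows, with $c_1=\gamma_0^2/2$. By Theorem \ref{upper} there is an $r_0$ such that $M(n,k)\le3B(n,k)$ whenever $r\ge r_0$. For $r<r_0$, the matroid bound \eqref{matroid} gives $M(n,k)\le2^{r_0}B(n,k)$. This proves (a).

In (b) and (c), both $k$ and $r$ tend to infinity. We have
$$\frac{\Pr(J=j+1)}{\Pr(J=j)}=\frac{r+1-j}{k+j}.$$
In (b) this ratio is at least $1-o(1)$ for each fixed $j$. So $J\to\infty$ in probability, and both right sides in \eqref{J} tend to $1$. With Theorem \ref{upper} this proves (b).

In (c) the ratio decreases with $j$ and tends to $\rho<1$ for each fixed $j$. So $\Pr(J=j)\to(1-\rho)\rho^j$. Hence $B^+(n,k)/B(n,k)\to1+R(1-\rho)=2R$. The lower bound in \eqref{J} tends to $(1-\rho)\sum_j\gamma_j\rho^j$. This is the product stated in (c), by Euler's identity
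$$\sum_{j\ge0}\frac{\rho^j}{(1-2^{-1})\cdots(1-2^{-j})}=\prod_{i\ge0}\frac1{1-\rho2^{-i}}.$$
This completes the proof. \qed

\medskip
{\noindent\bf Proof of Corollary \ref{gauss}:\,} We may assume that $(2k-n)/\sqrt n\to\tau\in[-\infty,\infty]$, so that $B(n,k)/2^k\to Q(\tau)$. Use Theorem \ref{main}(a) if $\tau=\infty$, and Theorem \ref{main}(b) otherwise. \qed

\medskip
{\noindent\bf Proof of Corollary \ref{mu}:\,} The formula for $\mu$ follows from Theorem \ref{main}(a) and Stirling's formula. The two pieces are concave, and they have the same value and slope at $\frac12$. The derivative vanishes at $\frac23$. Next, with $b_w=2^{-w}\binom nw$ and $r=n-k$,
$$2b_{r+1}\le B(n,k)=2\sum_{w\le r+1}2^{w-r-1}b_w\le4\max_wb_w.$$
The maximum of $b_w$ is attained near $w=n/3$ and has order $(3/2)^n/\sqrt n$. \qed

\section{Conclusion and Open problems}

The order of magnitude of $M(n,k)$ is now known for all $n$ and $k$, and its asymptotic value is known when $k\to\infty$ and $k\le(\frac12+o(1))n$. At a fixed rate $R>\frac12$ we have not determined the constant. The gap in Theorem \ref{main}(c) has two sources. The upper bound allows all weights to have the parity of $n-k+1$. It also allows all words of weight close to $n-k+1$ to be minimal, whereas in a random code a positive proportion of them are not.

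\begin{op}
Find the asymptotic value of $M(n,k)$ when $k/n\to R\in(\frac12,1)$. Is it attained by random codes or by random even-weight codes, according to the parity of $n-k$?
\end{op}

Our proof is specific to binary codes. Over $\F_q$ the corresponding critical rate is $1/q$, while Lemma \ref{weyl} needs rate above $\frac12$.

\begin{op}
Is the random coding bound tight up to a constant factor over every fixed finite field?
\end{op}

\end{document}
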